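# The Annotation and Round Complexity of Sanitizing Large-Scale Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract**—Text is usually de-identified by annotating part of a corpus, training classifiers, and redacting what they flag. Some identifiers survive, and a recipient can search for them, learning from the redactions and from each word inspected. We study what it costs to make every such search unprofitable. For $n$ tokens, a class of VC dimension $d$, and an attacker who pays $\tau$ per inspection and gains 1 per identifier, $\Theta(\sqrt{dn/\tau})$ annotations are necessary and sufficient in the worst case. With a small fraction of that number, almost the whole corpus must be withheld. Our main result is the trade-off between the number $r$ of annotation rounds and the cost, which counts annotations and needless redactions. For classes of size $n^d$, and up to a shift of $r$ by at most two, the optimal cost is $n^{e+o(1)}$ with

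$$e=\max\left\{\tfrac12,\ \min\left\{\tfrac{2d}{r},\ \tfrac12+\tfrac{d}{4r},\ \tfrac23\right\}\right\}.$$

For integer $d$, exactly $4d-1$ rounds are needed to reach the exponent $1/2$. Over a wide range of $r$, the optimal exponent is attained by adding decoy redactions, and cannot be attained if the annotations are disclosed.

**Index Terms**—Data sanitization, adaptive attackers, label complexity, game theory

## 1 INTRODUCTION

Hospitals, courts and companies hold far more text than they can afford to read. To share it, they label a sample and let a classifier remove the identifiers from the rest. Because classifiers err, the realistic aim is to make the surviving identifiers too expensive to find.

Li, Vorobeychik, Li and Malin [1] formalized this aim. Their attacker ranks the published words with one classifier and inspects them in that order. Their publisher anticipates the attack by repeatedly training a classifier and removing its predicted positives. The analysis leaves three questions open: 1) whether protection is possible against an attacker who learns while searching, 2) how much annotation and redaction it requires, and 3) how much is gained by iterating.

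We answer these questions for an attacker who shares the publisher's prior knowledge and pays for each inspection. Its computation, budget and adaptivity are unlimited. The difficulty is that the publisher cannot act on what it has learned without revealing some of it. Redacting one name may tell the attacker where to look for the next. Additional annotation can therefore create a profitable attack where there was none.

We first prove a square-root law. For VC dimension $d$, an expected $O(\sqrt{dn/\tau})$ annotations, gathered in $O(d)$ expected rounds, deter all attackers. Both quantities are optimal up to constants.

We then determine what happens with fewer rounds. For classes of size $n^d$ there are four regimes, shown here up to an additive constant in $r$.

| Rounds | Exponent of $n$ in the optimal cost | Attained by |
|---|---|---|
| $r\le 3d/2$ | $2/3$ | one round and a risk threshold |
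| $3d/2\le r\le 7d/2$ | $1/2+d/(4r)$ | decoy redactions |
| $7d/2\le r\le 4d$ | $2d/r$ | simulating the attack in batches |
| $r\ge 4d$ | $1/2$ | simulating the attack in batches |

A round here means a fresh batch of annotations. A method that retrains on one labeled set, including that of [1], uses a single round. No amount of retraining lets such a method deter all attackers at a worst-case cost below $n^{2/3-o(1)}$.

Finally, we extend the square-root law to noisy labels, where linearly many identifiers may remain, and give a version without a prior.

## 2 RELATED WORK

### Adversarial Models of Sanitization

The idea that the publisher should rehearse the attack comes from [1]. That paper bounds the true positives of the attacker's classifier and evaluates utility experimentally. Wan et al. [2] consider releases of structured data that a rational recipient declines to attack, and we adopt this objective. M. Li et al. [3] choose the size of a training set through a game with a learning attacker. More recent work iterates against a language model [4] or certifies risk for a declared attack [5]. Carrell et al. [6] show empirically that an attacker can exploit sanitized output by imitating the sanitizer. Query bounds for attacks on classifiers appear in [7], and our attacker solves an active search problem [8]. We know of no earlier matching bounds on the annotations or rounds needed for deterrence.

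### Learning in Rounds

Parallel query learning is studied in [9], [10], [11]. Our batching lemma combines greedy splitting with the majority prediction of the halving algorithm [12]. Asking the queries that an opponent is likely to ask is a standard technique in cryptography [13], where its round complexity has also been studied [14]. Exponents between $2/3$ and $1/2$ arise in batched bandits as well [15], with a different dependence on the number of batches. Our problem differs from these because the publisher need not identify the target, may redact instead of querying, and reveals information through its output.

### Decoys

Surrogate identifiers [16], decoy deletions [17] and fake searches [18] have all been used for concealment. Our decoys are redactions computed from imaginary annotations. They reduce the number of rounds needed, and our lower bound shows that this reduction is essentially the largest possible.

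## 3 MODEL

An example shows why adaptivity matters.

**Example 1.** A corpus contains $1{,}000$ words with $10^6$ occurrences each. One word, chosen uniformly, is a name. An attacker who fixes $10^6$ inspections in advance finds $1{,}000$ occurrences on average. An attacker with the same budget who first inspects each word once finds at least $999{,}000$.

Let $X$ be a set of $n$ instances. The set $S\subseteq X$ of sensitive instances is drawn from a prior $\mu$ known to both players. The prior represents everything that features, public data and pretrained models say about $S$. We identify a classifier with the set it flags, and write $\mathcal H$ for the support of $\mu$.

TABLE 1: Notation

| Symbol | Meaning |
|---|---|
| $P$ | published instances |
| $A$ | number of annotations |
| $FP$ | number of non-sensitive instances redacted |
| $\tau\in(0,1/2]$ | price of an inspection |
| $r$ | number of annotation rounds |

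### Threat Model

The attacker knows $\mu$, the publisher's algorithm and $P$. It does not see the publisher's annotations or random coins. An *attack* inspects distinct instances of $P$ one at a time, learns whether each is sensitive, and stops whenever it likes. Its *profit* is the number of sensitive instances inspected minus $\tau$ times the number of inspections.

**Definition 3.1.** A publisher *deters* if every attack has expected profit at most zero.

An attack may depend on $P$, so the condition also holds given any possible release. In particular, an attacker with budget $B$ finds at most $\tau B$ identifiers in expectation.

As in [1], only published identifiers count as losses. The attacker in [1] receives an optimal classifier for free, whereas ours pays for what it learns beyond $\mu$ and $P$. Some such restriction is necessary for deterrence. An attacker who knows $S$ profits from a single leak, and ruling out all leaks has linear cost even when $S$ is a random singleton.

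### Data Publisher Model

The publisher is a randomized algorithm. In each round it selects a batch of instances and learns their labels. It then outputs $P$. Its *cost* is $\mathbb E[A+FP]$. Other fixed positive weights on the two terms change only constants. We extend the publisher's behavior arbitrarily to answer sequences that are impossible under $\mu$. Neither player is computationally restricted.

## 4 AN AUDITING ALGORITHM FOR DATA SANITIZATION

Our first algorithm carries out the best attack before releasing anything.

**Algorithm 1** AuditSanitize

1. Annotate an initial set and choose a classifier $h\subseteq X$.
2. Under the resulting posterior, find a deterministic attack on $X\setminus h$ with maximum expected profit. Call it the *audit*.
3. Execute the audit, annotating the instances that it inspects.
4. Publish $X\setminus h$, less the sensitive instances found by the audit.

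**Lemma 1.** Let $Q$ be the number of inspections in the audit.

1) Algorithm 1 deters. It still deters if, for a fixed $k$, it publishes nothing whenever $Q\ge k$.
2) $\mathbb E Q\le \mathbb E|S\setminus h|/\tau$.
3) If $|S\setminus h|\le\Delta$ always, then $\Pr[Q>j\lceil 2\Delta/\tau\rceil]\le 2^{-j}$ for all integers $j\ge0$.

*Proof.* Condition on the record of Steps 1–3, which determines $P$ and $Q$. Suppose some attack on $P$ has positive conditional expected profit. We may take it to be deterministic. We may also have it skip audited instances, since those in $P$ are known to be non-sensitive. Appending it to the audit at this record would improve the audit, a contradiction. This proves 1).

At any history that the audit reaches with positive probability, its continuation has nonnegative expected profit, since otherwise stopping would be better. The expected number of remaining inspections is therefore at most $1/\tau$ times the expected number of remaining finds. At the start this gives 2). Under the hypothesis of 3), Markov's inequality shows that from any such history, more than $\lceil2\Delta/\tau\rceil$ further inspections occur with probability at most $1/2$. Iterating gives 3). □

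For any prior and any learner, the cost beyond Step 1 is thus at most $\mathbb E[\,|h\setminus S|+|S\setminus h|/\tau\,]$. This is the loss function of [1], with false negatives weighted by $1/\tau$.

### Auditing in Batches

As written, the audit spends a round on each annotation. Two lemmas remove this inefficiency.

**Lemma 2.** Let $\nu$ be a distribution of $S$, and let $k\ge2$ be an integer. There is a set $U$ of fewer than $k$ instances such that, for every outcome $C$ of annotating a superset of $U$ and every $x\in X$,

$$\min\{\nu(C\text{ and }x\in S),\ \nu(C\text{ and }x\notin S)\}\le 1/k. \tag{1}$$

*Proof.* Grow a decision tree from a single leaf. Whenever the label of some instance divides a leaf into two events, each of probability greater than $1/k$, split that leaf. Fewer than $k$ splits occur, and (1) holds at every final leaf. Let $U$ consist of the instances used. Each outcome $C$ is contained in a leaf. □

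We call $U$ a *splitting set* for $\nu$.

**Lemma 3.** Any deterministic sequential annotation procedure can be reproduced in phases of two rounds, with at most $k$ annotations per round. Let $V\subseteq\mathcal H$ be the hypotheses consistent with the annotations so far. Each phase completes the procedure, advances it by $k$ steps, or divides $|V|$ by at least $k$. If $|V|<k$, the first round of the phase identifies $S$.

*Proof.* In the first round, annotate a splitting set for the uniform distribution on $V$. Let $V'$ be the surviving hypotheses. By (1), at each instance the minority label within $V'$ is supported by at most $|V|/k$ hypotheses. If $|V|<k$, it follows that $V'$ is a singleton.

Next, continue the procedure hypothetically, answering by majority vote of $V'$. Stop after $k$ steps, or earlier if it halts or reaches an impossible history. In the second round, annotate the instances that it requested. If every prediction was right, the hypothetical steps were the real ones. Otherwise some annotated instance has the minority label, and at most $|V|/k$ hypotheses survive. □

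Deterrence depends only on the joint distribution of $S$ and $P$. Batching leaves this distribution unchanged.

### The Square-Root Law

Let $d$ be an integer with $1\le d\le n$, and put $M=\sqrt{dn/\tau}$. We use two published facts about a class $\mathcal H$ of VC dimension at most $d$. First, $|\mathcal H|\le(en/d)^d$ [19]. Second, from $m$ independent uniform labeled instances, the one-inclusion learner produces $h$ with $\mathbb E|h\triangle S|\le 2dn/m$ for every $S\in\mathcal H$ [20].

**Theorem 1.** If $\mathcal H$ has VC dimension at most $d$, there is a deterring publisher with $\mathbb EA=O(M)$ and $\mathbb E\,FP\le2\tau M$ that uses at most $6d+3$ rounds in expectation.

*Proof.* Run Algorithm 1 with the one-inclusion learner and $m=\lceil M\rceil$. Then $\mathbb E|h\triangle S|\le2\tau M$. This bounds $\mathbb E\,FP$ and, by Lemma 1, gives $\mathbb EQ\le2M$.

Batch the audit with $k=\lceil2M/d\rceil$. Since $k^2\ge4n/(d\tau)\ge en/d$, we have $\log_k|\mathcal H|\le2d$. By Lemma 3 the number of phases is at most $Q/k+\log_k|\mathcal H|+1$, whose expectation is at most $3d+1$. Hence $\mathbb EA\le m+2k(3d+1)=O(M)$. □

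Below this number of annotations, almost nothing can be released, however many rounds are used.

**Theorem 2.** Let $0<\delta\le1/2$ and $n\ge d/(\tau\delta^4)$. There is a prior whose support has VC dimension at most $d$, with $|S|\le\delta n$ always, such that every deterring publisher with $\mathbb EA\le\delta^3M$ has $\mathbb E|P|\le10\delta n$.

*Proof.* Let $N=\lceil\delta M/d\rceil$ and $s=\lfloor n/(dN)\rfloor$. The assumptions give $N\ge1/\delta$ and

$$\delta M\le dN\le2\delta M\le2\delta n,$$

so $s\ge1$. Form $d$ disjoint groups $X_i$, each consisting of $N$ words with $s$ occurrences per word. In each group one independent uniform word $z_i$ is sensitive. The remaining instances, fewer than $dN$, are never sensitive. Then $|S|\le n/N\le\delta n$. A shattered set contains at most one instance from each group, so the VC dimension is at most $d$.

Consider the attack that inspects one published occurrence of each word of group $i$ that has one, and then all other published occurrences of the sensitive word. It makes at most $N$ unsuccessful inspections. Deterrence gives $(1-\tau)\mathbb E|P\cap z_i|\le\tau N$, and so $\mathbb E|P\cap z_i|\le2\tau N$.

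Run the publisher again with the same coins, but answer every annotation in group $i$ negatively. This run and its output $P'$ are independent of $z_i$. The two runs coincide unless the second annotates an occurrence of $z_i$. Let $\pi_i$ be the probability that it does, and let $A_i$ count the real run's annotations in group $i$.

For any $q>0$, the first $\lfloor q\rfloor$ annotations of the second run in group $i$ meet $z_i$ with probability at most $q/N$. If the first meeting comes later, then $A_i>q$. Thus $\pi_i\le q/N+\mathbb EA_i/q$, and optimizing $q$ gives $\pi_i\le2\sqrt{\mathbb EA_i/N}$.

By independence,

$$\mathbb E|P'\cap X_i|=N\,\mathbb E|P'\cap z_i|\le N(2\tau N+s\pi_i).$$

Therefore $\mathbb E|P\cap X_i|\le2\tau N^2+2Ns\pi_i$. Summing over $i$ and using concavity,

$$\mathbb E|P|\le2\tau dN^2+4n\sqrt{\frac{\mathbb EA}{dN}}+dN\le(8\delta^2+4\delta+2\delta)n\le10\delta n.\qquad\square$$

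With $\delta=1/22$, either $\mathbb EA=\Omega(M)$ or $\mathbb E\,FP\ge n/2\ge M/2$. The worst-case cost is therefore $\Theta(\sqrt{dn/\tau})$ whenever $n\ge22^4d/\tau$.

## 5 NUMBER OF ANNOTATION ROUNDS

In this section $\tau$, $r$ and a real number $d\ge1$ are fixed, and $n\to\infty$. Let $C_r(n,d)$ be the worst case, over priors with $|\mathcal H|\le n^d$, of the optimal cost of a deterring publisher that always uses at most $r$ rounds. For large $n$ this includes every class of VC dimension $d\ge2$. Define

$$\varphi(\rho)=\max\left\{\tfrac12,\ \min\left\{2\rho,\ \tfrac12+\tfrac\rho4,\ \tfrac23\right\}\right\}.$$

The following is our main result.

**Theorem 3.** We have

$$n^{\varphi(d/(r+1))-o(1)}\ \le\ C_r(n,d)\ \le\ n^{\varphi(d/(r-2))+o(1)},$$

where the upper exponent is read as $2/3$ if $r\le2$. For odd $r$, we also have $C_r(n,d)\le n^{\max\{1/2,\,2d/(r+1)\}+o(1)}$. In particular:

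1) For integer $d$, $C_r(n,d)=n^{1/2+o(1)}$ if and only if $r\ge4d-1$.
2) For odd $r$ with $7d/2\le r+1\le4d$, $C_r(n,d)=n^{2d/(r+1)+o(1)}$.
3) For $r+1\le3d/2$, $C_r(n,d)=n^{2/3+o(1)}$.

The proof uses three publishers and one family of hard corpora.

### Publishers Without Decoys

For a batch size $k$, set

$$\Delta=\frac{2dn\ln n}{k},\qquad p=\frac{\tau}{2\Delta}.$$

Two hypotheses that differ on more than $\Delta$ instances agree on $k$ independent uniform instances with probability at most $n^{-2d}$. There are fewer than $n^{2d}$ pairs, so some set of at most $k$ instances separates all such pairs. This is the usual net argument, and we call the set a *net*.

All three publishers annotate a net in round 1 and fix $h\in\mathcal H$ consistent with its labels. Consequently,

$$|h\triangle S|\le\Delta\quad\text{always}. \tag{2}$$

**Lemma 4.** Let $T$ be a random variable that determines $P$. Suppose that $|S\cap P|\le\Delta$ always and that $\Pr[x\in S\mid T]\le p$ for all $x\in P$. Then the publisher deters.

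*Proof.* Condition on $T$ and fix a deterministic attack. Let $x_1,\dots,x_t$ be its inspections when all answers are negative. Let $f_i\le p$ be the probability that its first find is $x_i$, and put $F_i=f_1+\dots+f_i$. The expected number of inspections is at least

$$\sum_{i=1}^t(1-F_{i-1})\ \ge\ \frac1p\sum_{i=1}^tf_i(1-F_{i-1})\ \ge\ \frac1p\int_0^{F_t}(1-y)\,dy\ \ge\ \frac{F_t}{2p}.$$

The expected gain is at most $\Delta F_t=\tau F_t/(2p)$. □

**Lemma 5.** We have $C_1(n,d)\le n^{2/3+o(1)}$. If $r=2j+1$ and $\max\{1/2,d/(j+1)\}<a<1$, then $C_r(n,d)=O(n^a)$.

*Proof.* For one round, take $k=\lceil n^{2/3}\rceil$. Redact $h$ and every instance whose posterior probability of being sensitive exceeds $p$. Lemma 4 gives deterrence. By (2), these probabilities sum to at most $\Delta$ outside $h$. The cost is thus at most $k+\Delta+\Delta/p=n^{2/3+o(1)}$.

For the second claim, take $k=\lceil n^a\rceil$. Use Algorithm 1 with the net as its initial set, and publish nothing if $Q\ge k$. This deters by Lemma 1.

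Batch the audit using Lemma 3. The first splitting set, for the uniform distribution on $\mathcal H$, does not depend on the audit and can be annotated together with the net. If $Q<k$, every phase that fails to complete the audit divides $|V|$ by at least $k$. After $j$ such phases $|V|\le n^d/k^j<k$, so round $2j+1$ identifies $S$. Within $r$ rounds the publisher therefore knows either the whole audit or that $Q\ge k$.

The cost is at most $(r+1)k+\Delta+n\Pr[Q\ge k]$. Since $k/\Delta=n^{2a-1-o(1)}$, Lemma 1 gives $\Pr[Q\ge k]\le\exp(-n^{\Omega(1)})$. □

### Decoy Redactions

The third publisher may stop while an attacker who saw its annotations could still profit. It hides the real annotations among $K-1$ imaginary sets of annotations and redacts on behalf of all of them. Any clue in the real set is then diluted by a factor of $K$.

Suppose that

$$4/7\le a<2/3,\qquad (r-2)(4a-2)>d. \tag{3}$$

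Set $k=\lceil n^a\rceil$, $K=\lceil k/\Delta\rceil$ and $\theta=Kp/\log_2n$. Then $\theta=n^{3a-2+o(1)}$, so $\theta<1/2$ for large $n$. Call a posterior *settled* if every instance is sensitive with probability at most $\theta$ or at least $1-\theta$.

Let $\nu$ be the posterior after the net, and let $Y_x$ indicate that $x\in S$. There is a set $G$ of at most $k$ instances such that, under $\nu$,

$$\operatorname{Ent}(Y_x\mid Y_G)\le\frac{d\log_2n}{k}\quad\text{for all }x, \tag{4}$$

where $\operatorname{Ent}$ is entropy in bits. To find it, repeatedly add any violating $x$ to $G$. Each addition raises $\operatorname{Ent}(Y_G)$ by more than $(d\log_2n)/k$, and $\operatorname{Ent}(Y_G)\le d\log_2n$. This is a standard entropy increment argument; compare [21].

**Algorithm 2** DecoySanitize

1. In round 1, annotate the net and compute $h$, $\nu$ and $G$.
2. In round 2, annotate $G$ and a splitting set for $\nu$. In rounds $3,\dots,r$, stop annotating if the current posterior is settled, and otherwise annotate a splitting set for it. Make all choices deterministically. Let $Z$ be the record of this step, and write $\pi_Z(x)=\nu(x\in S\mid Z)$.
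3. Draw $K-1$ independent labelings from $\nu$ and compute the records they would have produced. Insert $Z$ at a uniform position among them to obtain $Z_1,\dots,Z_K$.
4. Redact $h$, each set $D(Z_i)=\{x\notin h:\pi_{Z_i}(x)>\theta\}$, and every other $x$ with $\frac1K\sum_i\pi_{Z_i}(x)>p$.

**Lemma 6.** Under (3), Algorithm 2 deters and has cost $O(n^a)$.

*Proof.* Condition on round 1 throughout. The records $Z_1,\dots,Z_K$ are independent and identically distributed, and the position of the real record is independent of the list. Hence

$$\Pr[x\in S\mid Z_1,\dots,Z_K]=\frac1K\sum_i\pi_{Z_i}(x).$$

The list determines $P$, so (2) and Lemma 4 give deterrence. There are at most $(r+1)k$ annotations. It remains to count redactions.

By (1), an outcome of a round that leaves the posterior unsettled has conditional probability less than $1/(k\theta)$. A record that ends unsettled has had $r-1$ such outcomes. There are at most $n^d$ records, so for large $n$,

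$$\Pr[Z\text{ ends unsettled}]\le n^d(k\theta)^{-(r-1)}=n^{d-(r-1)(4a-2)+o(1)}\le\theta.$$

The last step uses $d-(r-1)(4a-2)<2-4a\le3a-2$, which follows from (3).

By (2), $\sum_{x\notin h}\pi_Z(x)\le\Delta$. Thus $|D(Z)|\le\Delta/\theta$ always, and $|D(Z)|\le2\Delta$ when $Z$ ends settled. It follows that $\mathbb E|D(Z)|\le3\Delta$.

Finally, fix $x$ and let $\xi_i=\pi_{Z_i}(x)\mathbf 1[\pi_{Z_i}(x)\le\theta]$. If $x$ is redacted only by the last rule, then $\sum_i\xi_i>Kp$. The quantity $\min\{\pi,1-\pi\}$ is at most the binary entropy of $\pi$, and $Z$ includes $Y_G$. So by (4),

$$\mathbb E\xi_i\le\operatorname{Ent}(Y_x\mid Z)\le(d\log_2n)/k\le p/6$$

for large $n$, because $p=n^{a-1-o(1)}$ and $a>1/2$.

By the Chernoff bound, a sum of independent $[0,1]$-valued variables whose expectation is at most $R/6$ reaches $R$ with probability at most $2^{-R}$. Apply this to the variables $\xi_i/\theta$ with $R=Kp/\theta=\log_2n$. The last rule then redacts each $x$ with probability at most $1/n$. Altogether, $\mathbb E\,FP\le\Delta+3K\Delta+1=O(k)$. □

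### Lower Bounds

We construct a chain of sensitive words in which each word narrows down the next. The publisher can follow only a bounded stretch of the chain per round. The attacker resumes where the redactions end.

Fix integers $1\le u\le w/2$ and put $g=w-u$. The *levels* are the integers $t\in[1,(r+1)g]$ with $t\bmod g\notin\{1,\dots,u-1\}$. Let $\ell\le(r+1)w$ be their number. They have two properties:

- Consecutive levels, starting from a dummy level 0, differ by at most $u$.
- A level $t>jg$ satisfies $t\ge jg+u$, and hence $t-w\ge(j-1)g$.

For each level $t$ and each $y\in\{0,1\}^w$, the corpus has a word $(t,y)$ with $s=\lfloor n/(\ell2^w)\rfloor$ occurrences. Leftover instances are never sensitive. Draw independent uniform bits $z_1,\dots,z_{(r+1)g}$, and put $z_i=0$ for $i\le0$. The sensitive word at level $t$ is

$$(t,\ z_{t-w+1}\cdots z_t).$$

**Lemma 7.** Let $m,W>0$ and $J=\ell+8W/s$. Suppose that

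$$2^w\ge32m,\qquad 2^g\ge8J,\qquad s>32\tau(J+1)2^u. \tag{5}$$

Then no deterring publisher has $\mathbb EA\le m$ and $\mathbb E\,FP\le W$ while using at most $r$ rounds with probability at least $7/8$.

*Proof.* Call a word *covered* if more than half of its occurrences are redacted. Given a publisher with the stated resources, define a *hybrid run* using the same coins. In round $j$, answer truthfully at levels $t\le jg$ and negatively everywhere else. Abort if the next batch would exceed $r$ rounds or $4m$ annotations in total.

The batch in round $j$ of the hybrid run depends only on the coins and on $z_1,\dots,z_{(j-1)g}$. At every level $t>jg$, the sensitive word is uniform and independent of these. Each forced negative answer is therefore wrong with conditional probability at most $2^{-w}$. The output of the hybrid run is independent of the last $g$ bits of $z$, all of which appear in the last sensitive word.

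Consider five events.

1) The real run exceeds $r$ rounds. This has probability at most $1/8$.
2) $A>4m$. This has probability at most $1/4$.
3) $FP>4W$. This has probability at most $1/4$.
4) The hybrid run receives a wrong answer. This has probability at most $4m2^{-w}\le1/8$.
5) The hybrid output covers at most $J$ words, including the last sensitive word. This has probability at most $J2^{-g}\le1/8$.

With probability at least $1/8$, none occurs. In that case the two runs coincide, at most $\ell+4W/(s/2)=J$ words are covered, and some sensitive word is uncovered.

A *successor* of $(t,y)$ is a word at the next level $t'$ obtained by shifting $t'-t$ new bits into $y$. A *candidate* is a successor of a covered word or of the dummy word $(0,0^w)$. The first uncovered sensitive word is always a candidate.

The attack does nothing if more than $J$ words are covered. Otherwise it inspects one published occurrence of each uncovered candidate. Whenever that occurrence is sensitive, it inspects the word's other published occurrences. It makes at most $(J+1)2^u$ unsuccessful inspections, and with probability at least $1/8$ it makes at least $s/2$ successful ones. By (5), its expected profit is at least

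$$\frac{(1-\tau)s}{16}-\tau(J+1)2^u>0.\qquad\square$$

*Proof of Theorem 3.* For the upper bound, Lemma 5 always gives the exponent $2/3$, and it gives the additional claim for odd $r$. For $r\ge3$, put $\rho=d/(r-2)$. If $\rho\le2/7$, apply Lemma 5 with the largest odd number of rounds not exceeding $r$. The exponent is at most $\max\{1/2,2d/r\}\le\varphi(\rho)$. If $2/7<\rho<2/3$, apply Lemma 6 with $a$ decreasing to $1/2+\rho/4=\varphi(\rho)$. For larger $\rho$, $\varphi(\rho)=2/3$.

For the lower bound, put $\rho=d/(r+1)$. Theorem 2 with one group gives $C_r(n,d)=\Omega(\sqrt n)$. It remains to rule out cost $n^a$ for each $a$ with $1/2<a<\varphi(\rho)$. Such an $a$ satisfies $a/2<\rho$, $4a-2<\rho$ and $a<2/3$. We can therefore choose $\beta>0$ with

$$a-\rho<\beta<\min\{a/2,\ 2-3a\}.$$

Take $m=W=n^a$, $w=\lceil\log_2(32m)\rceil$ and $u=\lceil\beta\log_2n\rceil$. For large $n$ we have $u\le w/2$ and

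$$s=n^{1-a-o(1)},\qquad J=n^{2a-1+o(1)},\qquad 2^g=\Theta(n^{a-\beta}).$$

Since $a-\beta>a/2>2a-1$ and $2a-1+\beta<1-a$, condition (5) holds. Also $|\mathcal H|\le2^{(r+1)g}\le n^d$, because $a-\beta<\rho$. Lemma 7 now gives $C_r(n,d)\ge n^a$. Statements 1)–3) follow by substitution. □

The same construction shows that the number of rounds in Theorem 1 is optimal up to a constant.

**Theorem 4.** Fix an integer $d\ge4$. There are priors whose supports have VC dimension at most $d$, for which every deterring publisher that uses at most $\lfloor d/2\rfloor-1$ rounds with probability at least $7/8$ has cost at least $n^{2/3-o(1)}$. In particular, cost $O(\sqrt n)$ requires $\Omega(d)$ expected rounds.

*Proof.* Take $r=\lfloor d/2\rfloor-1$ and $u=1$. With $m$, $W$ and $w$ as above, (5) holds for every $a\in(1/2,2/3)$ and large $n$.

To bound the VC dimension, consider a shattered set. Its instances are all sensitive under some string $z$ and belong to different words, so their levels are distinct. Suppose three of these levels lie in one interval $(jg,(j+1)g]$. The bit windows of the outer two then cover the window of the middle one. Every string that makes the outer two sensitive agrees with $z$ there, and so makes the middle one sensitive. This contradicts shattering. The dimension is therefore at most $2(r+1)\le d$. The last statement follows from Markov's inequality. □

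The savings from decoys depend on keeping the annotations secret.

**Theorem 5.** If the attacker also sees the annotations, the worst-case cost with $r$ rounds and $|\mathcal H|\le n^d$ is at least $n^{\min\{2d/(r+1),\,2/3\}-o(1)}$.

*Proof.* By Theorem 2 it suffices to consider $1/2<a<\min\{2d/(r+1),2/3\}$. Take $m=W=n^a$ and $u=g=w/2=\lceil\frac12\log_2(32m)\rceil$. The levels are $g,2g,\dots,(r+1)g$. For large $n$ we have $|\mathcal H|\le n^d$, $2^g\ge8\ell J$ and $s>32\tau2^u$.

In the proof of Lemma 7, replace event 5) by the following. For some level $t$, the real run annotates no sensitive word at level $t$ or above, and covers at most $J$ words, including the sensitive word at level $t$. For fixed $t$, the real run then coincides with the run in which all levels from $t$ upward are answered negatively. That run is independent of $z_{t-g+1},\dots,z_t$. The new event therefore has probability at most $\ell J2^{-g}\le1/8$.

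Outside the five events, the last sensitive word is unannotated. Moreover, the sensitive successor of the deepest annotated sensitive word is uncovered, where we use the dummy word if none was annotated. The attacker now needs only the $2^u$ successors of that one word as candidates. Its expected profit is at least $s/32-\tau2^u>0$. □

**Example 2.** Let $d=3$ and $r=8$. Algorithm 2 achieves cost $n^{5/8+o(1)}$. A publisher whose annotations are disclosed must pay $n^{2/3-o(1)}$ in the worst case, which one round already achieves.

## 6 NOISY LABELS AND UNKNOWN PRIORS

In practice, features do not determine labels, and even the best classifier leaves a constant fraction of the identifiers behind. To model this, draw $\eta:X\to[0,1]$ from a known prior on a finite family $\mathcal F$. Given $\eta$, let each $x$ be sensitive independently with probability $\eta(x)$. If $\eta$ were public, a publisher that annotates nothing would have to redact every $x$ with $\eta(x)>\tau$. With order $\sqrt n$ annotations we can nearly match this benchmark without knowing $\eta$.

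**Theorem 6.** Let $0<\gamma<1/4$ and $M'=\gamma^{-1}\sqrt{n(1+\ln|\mathcal F|)/\tau}$. There is a deterring publisher with $\mathbb EA\le5M'$ that redacts, in expectation, at most $2M'$ non-sensitive instances with $\eta(x)\le(1-4\gamma)\tau$.

The common prior can also be replaced by knowledge of the attack.

**Theorem 7.** Fix $\tau$, an integer $d\ge1$ and $a\in(1/2,1)$, and let $n$ be large. For every class $\mathcal H$ of size at most $n^d$ and every attack, there is a randomized publisher with $4d-1$ rounds such that, for every $S\in\mathcal H$, we always have $A+FP=O(n^a)$ and the attack's expected profit is at most $1/n$.

Both proofs are in the appendix.

## 7 CONCLUSION

Every adaptive search for residual identifiers can be made unprofitable at a cost that grows as the square root of the corpus size. Reaching this cost requires fresh annotations over a number of rounds proportional to the dimension of the class. With substantially fewer rounds, the redactions guide the attacker and the exponent rises to $2/3$. Decoys account for most of the transition.

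These are worst-case, information-theoretic results, and we do not claim that the publishers run in polynomial time. Outside the cases listed in Theorem 3, the upper and lower exponents differ by a shift of at most three rounds. We have not determined the round complexity under label noise, and the model does not cover inferring the content of a redacted word from its context.

## APPENDIX A: PROOF OF THEOREM 6

*Proof.* Put $q=M'/n$. If $q\ge1$, annotate everything and redact $S$. Otherwise annotate each instance independently with probability $q$. Let $\hat\eta\in\mathcal F$ maximize the likelihood $\mathcal L$ of the labels, and put $e_x=(\sqrt{\hat\eta(x)}-\sqrt{\eta(x)})^2$.

We use the standard likelihood argument; compare [22]. For fixed $\eta,\eta'\in\mathcal F$, independence gives

$$\mathbb E_\eta\sqrt{\frac{\mathcal L(\eta')}{\mathcal L(\eta)}}\le\prod_x\left(1-\frac q2\Big(\sqrt{\eta'(x)}-\sqrt{\eta(x)}\Big)^2\right).$$

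Markov's inequality and a union bound give $\Pr[\sum_xe_x\ge y]\le|\mathcal F|e^{-qy/2}$. Integrating,

$$\mathbb E\sum_xe_x\le\frac{2(1+\ln|\mathcal F|)}{q}=2\gamma^2\tau M'. \tag{6}$$

Run Algorithm 1 with $h$ consisting of the sensitive sampled instances and all $x$ with $\hat\eta(x)>(1-2\gamma)\tau$. It deters by Lemma 1. For $x\notin h$,

$$\eta(x)\le(1+\gamma)\hat\eta(x)+(1+1/\gamma)e_x\le(1-\gamma)\tau+2e_x/\gamma.$$

The audit never inspects a sampled instance, since those outside $h$ are known to be non-sensitive. Given $\eta$ and the history, each inspected $x$ is therefore sensitive with probability $\eta(x)$. The audit has nonnegative expected profit, so

$$0\le\mathbb E\sum_{x\text{ inspected}}(\eta(x)-\tau)\le-\gamma\tau\,\mathbb EQ+\frac2\gamma\,\mathbb E\sum_xe_x.$$

By (6), $\mathbb EQ\le4M'$, and hence $\mathbb EA\le5M'$.

A redacted non-sensitive $x$ with $\eta(x)\le(1-4\gamma)\tau$ satisfies $e_x\ge\tau(\sqrt{1-2\gamma}-\sqrt{1-4\gamma})^2\ge\gamma^2\tau$. By (6), there are at most $2M'$ such instances in expectation. □

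## APPENDIX B: PROOF OF THEOREM 7

*Proof.* Let $k=\lceil n^a\rceil$ and consider the following finite zero-sum game. One player chooses $S\in\mathcal H$. The other chooses a deterministic publisher with $4d-1$ rounds that satisfies $A+FP\le(4d+1)k$ on every member of $\mathcal H$. The payoff is the expected profit of the given attack.

For a prior with full support on $\mathcal H$, take the batched publisher of Lemma 5, but let it publish $X\setminus h$ when $Q\ge k$. It has $A\le4dk$ and $FP\le\Delta\le k$, so it is an allowed strategy. It differs from the deterring Algorithm 1 only when $Q\ge k$. Profits lie in $[-n,n]$, so the expected payoff is at most $2n\Pr[Q\ge k]\le1/n$.

By continuity, every prior on $\mathcal H$ has a response with payoff at most $1/n$. The minimax theorem gives a single mixture of allowed publishers with payoff at most $1/n$ against every $S\in\mathcal H$. □
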